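# HORIZONLESS LOOKAHEAD BY ONE INDUCTION ON A COUNTED STACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder that must follow a rule needs the probability that its output can still be completed validly. For a hidden Markov model and a deterministic pushdown automaton, Anonymous (2027) compute this probability, over completions of all lengths, as a product of one matrix per stack symbol. The matrices come from an iteration whose error after $j$ rounds is at most $(1-\varepsilon)^j$, where $\varepsilon$ is the least probability of ending. Their proof, like the classical ones, cuts runs into nested blocks. We give a proof that looks only at the next move. Put a counter on each stack symbol, and lower it whenever the symbol is rewritten. One induction shows that the $j$-th iterate is the exact lookahead of the automaton whose counters start at $j$. That automaton accepts only valid completions, and it accepts all those shorter than $j$. The error bound follows, and the product formula is its limit. The argument covers every deterministic pushdown automaton and uses no outside result.

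## 1 INTRODUCTION

A language model that writes JSON or code must keep to a formal language $\alpha$. To sample under this condition, a decoder weights each candidate token by its *lookahead* $p(\alpha\mid x_{\le t})$. Ctrl-G computes the lookahead for a hidden Markov surrogate of the model, a finite automaton and a bounded length (Zhang et al., 2024). PASTA-G allows a stack and keeps the length bound (Scribner et al., 2026). Anonymous (2027), which we call the *source*, removes the length bound too. Its main result is that one algorithm computes this *horizonless* lookahead on every deterministic pushdown automaton (its Theorem 3.2), with an error that decays geometrically at every stack depth (its Theorem 3.1).

The known proofs begin by decomposing runs. The source cuts a completion at the returns that pop the pending symbols, which gives a product of matrices. It cuts each block at a matching return, which gives a fixed-point equation. It then relates the iterates to the heights of these decompositions. Esparza et al. (2006, Lemma 3.4 and Thm. 3.5) make the same two cuts for probabilistic pushdown automata and finish by induction on path length. The semiring treatment also rests on a factorisation over the stack (Kuich & Salomaa, 1986). Passing to a grammar only moves the cut into the proof that the grammar and the automaton agree.

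We analyse the computed quantity directly. The obstacle to reasoning one move at a time is that a push makes the stack larger, so there is nothing to induct on. Counters on the stack symbols remove this obstacle. With them every move decreases an integer, and the equation for one move is the update of the algorithm (Lemma 3.3). We never define a block or a matching return, and never need to say what a single matrix counts. Tab. 1 compares the two proofs.

| step | source | this paper |
|---|---|---|
| product over the stack | unique cut at first returns | limit of the error bound |
| fixed-point equation | unique cut at a matching return | limit of the iteration |
| meaning of the iterates | induction on the height of that decomposition | induction on the counted stack |
| long completions | survival bound | the same |
| acceptance at any depth | a second, affine product formula | the same product formula |
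| silent moves | cited loop removal, folding, a table of pop cascades | folding alone |

Table 1: The steps of the two proofs.

The ingredients have a history. Decreasing labels that make a computation terminate go back to the labelled λ-calculus (Hyland, 1976; Wadsworth, 1976), and bounded unfolding of recursion is standard for probabilistic programs (Olmedo et al., 2016). Our counter is a top-down form of derivation height, whose link to fixed-point iterates is classical (see Esparza et al., 2010) and underlies the source's Lemma A.2. The algorithm and the survival bound are the source's, and folding silent moves is a textbook technique. Our contribution is to place the labels on the pending stack, where one induction replaces both decompositions.

## 2 PRELIMINARIES

**The surrogate.** A hidden Markov model over tokens $\Sigma$ has states $z\in[h]$. Let $P_a(z,z')$ be the probability of emitting $a\in\Sigma$ and moving from $z$ to $z'$, and let $P_{\mathrm{EOS}}$ be diagonal with entries $p(\mathrm{EOS}\mid z)$. The sum of these matrices has row sums $1$. As in the source,
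$$\varepsilon=\min_z p(\mathrm{EOS}\mid z)>0 .$$
For a word $y$, let $P_y$ be the product along $y$, with $P_\lambda=I$ for the empty word $\lambda$. Then $(P_{x\,\mathrm{EOS}}\mathbf 1)(z)$ is the probability, from $z$, of writing $x$ and ending.

**One format for the constraint.** A *machine* has finite sets of states $Q$ and stack symbols $\Gamma$. A configuration is a pair $(q,\sigma)$, with the top of the stack $\sigma$ on the left. There are finitely many moves, each from a state $q$ to a state $q'$, of two kinds.

- A *push* reads a token $a\in\Sigma$ and puts a word $w\in\Gamma^*$, possibly empty, on the stack. It is available whatever the top symbol is.
- A *pop* removes a specified top symbol $\gamma$ and reads $a\in\Sigma\cup\{\mathrm{EOS},\lambda\}$. It is *silent* if $a=\lambda$.

No move is available on the empty stack. Machines are deterministic: the moves available in a configuration read distinct labels, and a silent move excludes all others.

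Let $K(q,\sigma)$ be the set of words read by runs from $(q,\sigma)$ that empty the stack. A configuration is *proper* if $K(q,\sigma)\subseteq\Sigma^*\mathrm{EOS}$. Its lookahead at the joint state $u=(z,q)$ is
$$\beta(u,\sigma)=\sum_{y\in K(q,\sigma)}(P_y\mathbf 1)(z).\tag{1}$$
A machine *implements* $\alpha$ if $K=\alpha\,\mathrm{EOS}$ at its initial configuration. By determinism, a silent move leaves $K$ unchanged, and a move reading $a$ replaces it by $\{y: ay\in K\}$. After a prefix of tokens, equation 1 therefore sums over exactly the valid completions.

**The iteration.** For $u=(z,q)$ and $u'=(z',q')$, let $C_w(u,u')$ be the sum of $P_a(z,z')$ over the labels $a$ of the moves from $q$ to $q'$ that push $w$. Define $R_\gamma(u,u')$ in the same way from the moves that pop $\gamma$. Starting at $\mathbf W^{(0)}=0$, set
$$\mathbf B^{(j)}_\gamma=\mathbf W^{(j)}R_\gamma,\qquad \mathbf W^{(j+1)}=I+\sum_w C_w\,\mathbf B^{(j)}_w\,\mathbf W^{(j)},\tag{2}$$
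where $\mathbf B^{(j)}_w$ is the product along the word $w$. The computed lookahead is
$$\beta^{(j)}(\cdot,\sigma)=\mathbf B^{(j)}_\sigma\mathbf 1.\tag{3}$$

> **Algorithm 1** (the source's algorithm).
> *Offline.* Run $j$ rounds of equation 2 and store each $\mathbf B^{(j)}_\gamma$.
> *Online.* Keep the vector of equation 3 for each suffix of the stack. Pushing $\gamma$ adds $\mathbf B^{(j)}_\gamma$ times the top vector, and popping discards the top vector. Before each token, take any silent pops. Ban the candidates that have no move. For each other candidate, read the vector it leads to at its new state, and average over the surrogate's updated belief about $z$.

**Nested-word automata are machines.** An internal token pushes the empty word, a call pushes one symbol, and a return pops one. Put a new symbol $\bot$ under the stack, and let EOS pop it in accepting states, leaving the state unchanged. Every configuration of the automaton is then proper. In the source's notation, $C_\lambda=T_\iota$ and $R_\bot\mathbf 1=\mathbf e$, so equations 2 and 3 become
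$$\mathbf W\leftarrow I+T_\iota\mathbf W+\sum_\gamma C_\gamma\mathbf WR_\gamma\mathbf W,\qquad \mathbf WR_{\gamma_k}\cdots\mathbf WR_{\gamma_1}\mathbf W\mathbf e .$$
These are the source's iteration and product, round for round.

## 3 THE COUNTED STACK

**Theorem 3.1 (error and exactness).** *For every machine, every proper configuration $(q,\sigma)$, every $u=(z,q)$ and every $j\ge0$,*
$$0\le\beta(u,\sigma)-\beta^{(j)}(u,\sigma)\le(1-\varepsilon)^j .$$
*The iterates increase to a finite matrix $\mathbf W$, the least nonnegative fixed point of equation 2. With $\mathbf W$ in place of $\mathbf W^{(j)}$, equation 3 gives $\beta$ exactly.*

**Theorem 3.2 (coverage).** *A deterministic pushdown automaton with $s$ states and $p$ stack symbols can be turned, in polynomial time, into a machine with $O(sp)$ states and $p+1$ stack symbols that implements its language. Algorithm 1 then computes its horizonless lookahead, with the error of Theorem 3.1, at an amortised cost per token independent of length and depth. The languages so covered are exactly the deterministic context-free languages.*

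**One round has the shape of one move.** Multiplying the update in equation 2 on the right by $R_\gamma$ gives
$$\boxed{\mathbf B^{(i+1)}_\gamma=R_\gamma+\sum_w C_w\,\mathbf B^{(i)}_{w\gamma}.}\tag{4}$$
Read this as an instruction. A symbol $\gamma$ with index $i+1$ is either popped or replaced by $w\gamma$ with index $i$. We build the automaton that follows the instruction.

**Each symbol carries its own counter.** A *counted stack* is a word $\tau=\gamma_1^{[i_1]}\cdots\gamma_k^{[i_k]}$ with integer counters $i_1,\dots,i_k\ge0$. Write $\sigma^{[i]}$ for $\sigma$ with every counter equal to $i$. The machine runs on counted stacks with two changes.

1. If the top counter is $0$, no move is available.
2. A push of $w$ onto the top symbol $\gamma^{[i+1]}$ replaces that symbol by $(w\gamma)^{[i]}$.

Define $K(q,\tau)$ as before, and put $\mathbf B_\tau=\mathbf B^{(i_1)}_{\gamma_1}\cdots\mathbf B^{(i_k)}_{\gamma_k}$.

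**Lemma 3.3 (the iterates are exact on counted stacks).** *For all $z$, $q$ and $\tau$,*
$$(\mathbf B_\tau\mathbf 1)(z,q)=\sum_{y\in K(q,\tau)}(P_y\mathbf 1)(z).$$

Both sides obey the same one-move recursion, and the counters make it terminate. Theorem 3.1 follows because counters that start at $j$ cannot reach zero in fewer than $j$ tokens. *(Proofs: App. A.)*

For example, take balanced brackets and one hidden state, with probabilities $c$ of opening and $r$ of closing. From $\bot^{[3]}$ the accepted outputs are $\lambda$, `()`, `(())`, `()()` and `(())()`. Their total probability is $\big(1+cr(1+cr)^2\big)\varepsilon=\mathbf W^{(3)}\varepsilon$.

### 3.1 The same lemma for deterministic pushdown automata

A pop lowers no counter, so Theorem 3.1 already allows any number of silent pops. This has two uses. To accept above the bottom of the stack, the machine reads EOS and then pops everything silently. To score a candidate that triggers silent pops, we need not perform them, since the theorem applies to the configuration before them.

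What remains of Theorem 3.2 is a change of format that involves no probabilities. As in the source, we keep the top symbol in the state and merge the other silent moves into the next token. A silent loop becomes a state that reads no further token. *(Proof: App. B.)*

## 4 CONCLUSION

After any number of rounds, the horizonless algorithm computes an exact lookahead for an automaton with counted stack symbols. That automaton differs from the given one only on long completions. This gives the error bound at every depth, the product formula, and the coverage of deterministic context-free languages.

## A PROOFS FOR SECTION 3

*Proof of Lemma 3.3.* Let $V_\tau(z,q)$ be the right-hand side. Choose an integer $b\ge2$ with $b>|w|+1$ for every pushed word $w$, and give $\tau$ the size $b^{i_1}+\dots+b^{i_k}$. A pop decreases the size. So does a push, since $(|w|+1)b^i<b^{i+1}$. We induct on the size.

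If $\tau$ is empty, both sides are $1$. If its top counter is $0$, both are $0$. Otherwise write $\tau=\gamma^{[i+1]}\rho$. By determinism, each word of $K(q,\tau)$ has exactly one first move. Grouping by that move, then using the induction hypothesis and equation 4,
$$V_\tau=R_\gamma V_\rho+\sum_w C_w\,V_{(w\gamma)^{[i]}\rho}=\Big(R_\gamma+\sum_w C_w\mathbf B^{(i)}_{w\gamma}\Big)\mathbf B_\rho\mathbf 1=\mathbf B_\tau\mathbf 1.\qquad\square$$

*Proof of Theorem 3.1.* Erasing the counters turns a counted run into an ordinary one. Conversely, only a push can lower the least counter on the stack. It lowers it by at most one, and it reads a token. A run with fewer than $j$ tokens can therefore be replayed from $\sigma^{[j]}$. Hence
$$\{x\,\mathrm{EOS}\in K(q,\sigma):|x|<j\}\ \subseteq\ K(q,\sigma^{[j]})\ \subseteq\ K(q,\sigma).$$
The last set has probability $\beta$, and by Lemma 3.3 the middle one has probability $\beta^{(j)}$. Their difference consists of outputs with at least $j$ tokens. At each step the surrogate continues with probability at most $1-\varepsilon$, so these outputs have total probability at most $(1-\varepsilon)^j$. This is the error bound.

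It remains to check that the matrices have a finite limit. By determinism, the row sums of $R_\gamma+\sum_wC_w$ are at most $1$, and those of $\sum_wC_w$ are at most $1-\varepsilon$. Equation 4 therefore preserves $\mathbf B^{(j)}_\gamma\mathbf 1\le\mathbf 1$ for all $\gamma$. Equation 2 then preserves $\mathbf W^{(j)}\mathbf 1\le\varepsilon^{-1}\mathbf 1$, since $1+(1-\varepsilon)/\varepsilon=1/\varepsilon$. The update is monotone and continuous on nonnegative matrices. Its iterates from $0$ thus increase to a finite fixed point and stay below every nonnegative fixed point. Letting $j\to\infty$ in the error bound gives exactness. $\square$

## B COVERAGE: PROOF OF THEOREM 3.2

**The given automaton.** Let $D$ be a deterministic pushdown automaton. A *head* $(q,X)$ is a state with a top symbol. A transition $\delta(q,X,a)=(q',v)$ reads $a\in\Sigma\cup\{\lambda\}$ and replaces $X$ by $v$. A head with a silent transition has no other. Put under the stack a new symbol $\bot$ with no transitions. Acceptance by final state, by empty stack or by both is then specified by a set of accepting heads. A string is accepted if the run meets one after reading that string, possibly following further silent moves.

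We may assume that acceptance *persists* along silent moves. To arrange this, add the usual bit to the state (cf. Hopcroft & Ullman, 1979, Ch. 10). It starts unset, a silent move from an accepting head sets it, and reading a token clears it. Declare every head with the bit set accepting too. The language is unchanged.

**The machine.** Its states are the heads of $D$ and a state $\top$ that pops every symbol silently. The configuration $(q,X\sigma)$ of $D$ is represented by $((q,X),\sigma\bot)$, and the machine starts at the representative of the initial configuration. A rewriting of the head $(q,X)$ to $(q',v)$ is carried out as follows. If $v=Yw$, push $w$ and enter $(q',Y)$. If $v$ is empty, pop the top symbol $\gamma$, whichever it is, and enter $(q',\gamma)$.

For each head $(q,X)$, follow the silent moves of $D$ from the one-symbol stack $X$. There are three cases.

1. The run empties the stack in state $q'$. Add the silent rewriting of $(q,X)$ to $(q',\lambda)$.
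2. The run halts at $(r,Yv)$. For each token transition $\delta(r,Y,a)=(q',v')$, add the rewriting of $(q,X)$ to $(q',v'v)$ reading $a$.
3. The run is infinite. Add no rewriting.

In cases 2 and 3, if the run meets an accepting head, also let EOS pop any symbol and enter $\top$. The result is deterministic, and every push reads a token and ignores the stack. It is a machine with at most $2s(p+1)+1$ states.

**It implements the language of $D$.** Each rewriting is a finite stretch of the run of $D$ with the same label, valid above any lower stack. Silent rewritings shorten the stack, so after each prefix it can read, the machine reaches a head in case 2 or 3. The rest of the silent run of $D$ is then the run examined for that head.

The machine can therefore read a token exactly when $D$ can, and they reach corresponding configurations. It can read EOS exactly when this last part of the silent run meets an accepting head. By persistence, that happens exactly when $D$ accepts the prefix. Finally, the stack is nonempty before EOS and is emptied silently after it.

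**The construction takes polynomial time.** Let there be $N$ heads, and let each transition write at most $m\ge1$ symbols. Evaluate heads recursively, storing each outcome. A head with no silent move halts at once. Otherwise make the move and evaluate the symbols it writes from the top, passing on the state, until one is not emptied or none remains.

If a head $H$ recurs during its own evaluation, determinism makes it recur forever. All pending evaluations are then in case 3, and by persistence they meet an accepting head exactly when $H$ is accepting. Each head is evaluated once, with at most $m$ recursive calls. Each evaluation lengthens a stored word by at most $m-1$ symbols, so the pushed words have length at most $mN$.

**The cost does not depend on the string.** Let $d=O(hsp)$ be the number of joint states. Let $\ell$ be the number of stack symbols plus the total length of the distinct pushed words. It depends only on $D$, and it is $O(p)$ when each token pushes at most one symbol. One round costs $O(\ell d^\omega)$, where $\omega$ is the matrix multiplication exponent.

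Online, the vectors for all candidate pushes cost $O(\ell d^2)$ together, and the vector for a candidate pop is already stored. Each candidate also needs the surrogate's forward step and one inner product of length $h$. Each executed pop costs $O(1)$ and removes a symbol that was pushed earlier or present initially. The amortised cost per token is thus independent of length and depth.

Theorem 3.1 applies after every prefix the machine can read, and every other prefix has lookahead $0$. The languages of the automata $D$ are, by definition, the deterministic context-free languages. $\square$
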